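\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\bP}{\mathbf P}
\newcommand{\bE}{\mathbf E}
\newcommand{\cK}{\mathcal K}
\newcommand{\ii}{\mathrm i}

\begin{document}
\title{\textbf{Minimax rates for the environment law of an $(L,1)$ random walk observed through aggregated jump counts}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The path of an $(L,1)$ random walk in an i.i.d.\ random environment, stopped at site $n$, encodes a multitype branching process with immigration. We ask how much of the information on types is needed to estimate the law of the environment. Suppose that finitely many integer linear combinations of nearby jump counts are recorded at each site. For transient, uniformly elliptic, nestling environments we prove a dichotomy. If the record has full rank $L$, the minimax risk decays polynomially in $n$. If it has smaller rank, the risk is at least of order $1/\log n$ in Wasserstein distance, and at least of order $(\log n)^{-\beta}$ for densities with $\beta$ derivatives. For every $L\ge2$ the total generation sizes attain both logarithmic rates. Thus $L$ counts per site are necessary and sufficient for a polynomial rate, and $L-1$ counts give no better rate than one.
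\end{abstract}

\section{Introduction}

A single path of a random walk in a random environment (RWRE) carries information on the law of the environment. Adelman and Enriquez \cite{ae} showed how to recover the moments of this law. For the nearest neighbor walk on $\mathbb Z$, Comets et al.\ \cite{cfl} proved the consistency of the maximum likelihood estimator and Falconnet et al.\ \cite{flm} its efficiency. Diel and Lerasle \cite{dl} and Havet et al.\ \cite{hlm} dropped the parametric assumption. They estimated the distribution function and the density at rates polynomial in the distance $n$ travelled. These nearest neighbor results use one number per site, the generation size of the branching process with immigration in a random environment (BPIRE) of Kesten et al.\ \cite{kks}.

The $(L,1)$ walk steps to the right by $1$ and to the left by at most $L$. Its branching structure is multitype (Hong and Wang \cite{hw}), and Wang and Zhang \cite{wz} built a consistent maximum likelihood estimator on a BPIRE with $L(L+1)/2$ types, giving the details for $L=2$. Their construction suggests a question with no counterpart for $L=1$: \emph{does the statistician need to see the types?} One might know only how often each edge was crossed, which gives the total generation sizes. One might know only the local times, or the counts of some jump sizes and not of others.

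We answer this question in terms of nonparametric minimax rates. A linear record of the jump counts has a rank between $0$ and $L$. Full rank gives a polynomial rate, and every smaller rank forces a logarithmic rate at best (Theorem \ref{main}). The total generation sizes, which have rank one, attain the logarithmic bound (Theorem \ref{size}).

We know of no earlier nonparametric rates for $L\ge2$. The closest work on hidden types that we know is that of Baldassarri et al.\ \cite{bmw}, who estimate the finitely many parameters of an age-structured branching process, without random environment, from its total size. A different partial observation of an RWRE is studied in \cite{gn}. Logarithmic rates are familiar for i.i.d.\ samples from mixtures \cite{fan,rr}, but the usual moment matching argument does not give them here. Polynomially many sites are visited polynomially often, and it is these sites that produce the polynomial rate. The main point of the paper is that a record of deficient rank hides the fine structure of the environment at a site \emph{uniformly in the number of visits to that site}.

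{\it Notes:} We treat general $L$ and do not require a positive speed. Unlike \cite{wz}, we assume uniform ellipticity.

Section \ref{model} contains the model and the theorems. In Section \ref{bp} we study the BPIRE and prove a stability estimate for its generation sizes. Section \ref{mask} deals with records of deficient rank, and the theorems are proved in Section \ref{rates}.

\section{Model and main results}\label{model}

\subsection{$(L,1)$ RWRE and the class of environment laws}

Fix $L\ge2$ and $0<\delta<1/(L+1)$. Write $|\cdot|$ for the $\ell^1$ norm of a vector and $\mathbb N=\{0,1,\dots\}$. For $q\in(0,1)^L$ put $p=p(q)=1-|q|$, and let
\[
\Delta=\{q\in(0,1)^L:\ p>0\},\qquad \Delta_\delta=\{q\in\Delta:\ p,q_1,\dots,q_L\ge\delta\}.
\]
Let $\mathcal P$ be the set of probability measures on $\Delta_\delta$. Its weak topology is given by the Wasserstein distance
\[
W(\nu,\nu')=\sup\Big\{\int h\,d(\nu-\nu'):\ h\text{ is $1$-Lipschitz}\Big\}.
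\]
Let $\omega=(\omega_x)_{x\in\mathbb Z}$ be i.i.d.\ with law $\nu\in\mathcal P$. Under the quenched law $P_\omega$ the walk starts at $0$. It jumps from $x$ to $x-l$ with probability $\omega_{x,l}$, $1\le l\le L$, and to $x+1$ with probability $p(\omega_x)$. The annealed law and expectation are $\bP^\nu$ and $\bE^\nu$, and $T_n$ is the hitting time of $n$.

Define a matrix indexed by the pairs $(j,l)$, $0\le j<l\le L$, by
\[
A(q)_{(j,l),(j',l')}=\frac{q_{l'}}p\,\mathbf 1\{j'=0\}+\mathbf 1\{(j',l')=(j+1,l)\}.
\]
For $L=2$ this is the $3\times3$ matrix of \cite{wz}. Let
\[
\gamma(\nu)=\inf_{t\ge1}\frac1t\,\bE^\nu\log\|A(\omega_1)\cdots A(\omega_t)\|
\]
be the top Lyapunov exponent. The walk is transient to $+\infty$ when $\gamma(\nu)<0$; see \cite{key}, and \cite{hw,wz} for the formulation with offspring mean matrices. The unknown law ranges over a class $\cK$ satisfying the following conditions.

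\medskip
\noindent{\bf (C1)} {\it $\cK$ is a compact subset of $\mathcal P$ with nonempty interior.}

\smallskip
\noindent{\bf (C2)} {\it $\gamma(\nu)<0$ for every $\nu\in\cK$.}

\smallskip
\noindent{\bf (C3)} {\it $\nu(\sum_l lq_l>p)>0$ for every $\nu\in\cK$.}

\medskip
Condition (C3) is the nestling condition: some sites have a drift to the left. The inequalities in (C2) and (C3) define open subsets of $\mathcal P$. Hence $\cK$ may be any sufficiently small closed ball around a law that satisfies both.

\subsection{Linear records and their minimax risks}

For $1\le t\le n$ let $K_{t,l}$ be the number of jumps from $n-t$ to $n-t-l$ before $T_n$. Let $K_t\in\mathbb N^L$ be the column vector of these counts, and $K_t=0$ for $t\le0$. The BPIRE of \cite{wz} and its generation size are
\[
\mathbf Z_t=(K_{t-j,l})_{0\le j<l\le L},\qquad S_t=|\mathbf Z_t|.
\]

\begin{definition}
A \emph{record} with $r$ counts per site is a sequence
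\[
Y_t=\sum_{j\ge0}H_jK_{t-j},\qquad 1\le t\le n,
\]
where the $H_j$ are $r\times L$ integer matrices, finitely many of them nonzero. Its \emph{rank} is the rank of $H(z)=\sum_jH_jz^j$ over the field $\mathbb Q(z)$.
\end{definition}

The record $\mathbf Z_t$ has rank $L$. The generation sizes have rank one, and so do the local times minus $1$. For $L=2$ these two examples are $H(z)=(1,\,1+z)$ and $H(z)=(1+z,\,1+z+z^2)$.

For an integer $\beta\ge1$, let $\cK_\beta$ consist of the $\nu\in\cK$ having a density $g_\nu\in C^\beta(\mathbb R^L)$ whose derivatives of orders $0,\dots,\beta$ are bounded by $B$. Here $B$ is any fixed number above a threshold that depends only on $L,\delta,\cK,\beta$. Define
\[
\mathcal R_n(H)=\inf_{\hat\nu}\sup_{\nu\in\cK}\bE^\nu W(\hat\nu,\nu),\qquad
\mathcal R_{n,\beta}(H)=\inf_{\hat g}\sup_{\nu\in\cK_\beta}\bE^\nu\|\hat g-g_\nu\|_{L^2},
\]
where the estimators are functions of $Y_1,\dots,Y_n$. Positive constants $c,C$ may change from line to line and may depend on $L,\delta,\cK,H,\beta,B$.

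\begin{theorem}[Dichotomy]\label{main}
Assume (C1)--(C3), and let $n$ be large.

{\rm(i)} If $H$ has rank less than $L$, then
\[
\mathcal R_n(H)\ge\frac c{\log n},\qquad \mathcal R_{n,\beta}(H)\ge\frac c{(\log n)^\beta}.
\]

{\rm(ii)} If $H$ has rank $L$, then $\mathcal R_n(H)+\mathcal R_{n,\beta}(H)\le Cn^{-c}$.
\end{theorem}

\begin{theorem}[Generation sizes]\label{size}
Assume (C1) and (C2). For the record $Y_t=S_t$,
\[
\mathcal R_n(H)\asymp\frac1{\log n},\qquad \mathcal R_{n,\beta}(H)\asymp\frac1{(\log n)^\beta}.
\]
\end{theorem}

\begin{corollary}
Under (C1)--(C3), the best Wasserstein rate attainable by a record with $r$ counts per site is exactly $1/\log n$ for $1\le r<L$, and is polynomial for $r\ge L$.
\end{corollary}

\begin{remark}
Theorem \ref{main}(i) does not use (C3). We do not determine the best exponent in (ii). For deficient records other than $S_t$, such as the local times, we assert only the lower bound.
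\end{remark}

\section{The BPIRE and its generation sizes}\label{bp}

\subsection{Law of the jump counts}

Put $\eta_t=\omega_{n-t}$ and $D_{t,j}=\sum_{l\ge j}K_{t,l}$. Let $R_t$ be the number of right steps from $n-t$ before $T_n$. The next lemma is the branching structure of \cite{hw,wz}.

\begin{lemma}\label{law}
We have
\begin{equation}\label{R}
R_t=1+\sum_{j=1}^LD_{t-j,j}=1+S_{t-1}.
\end{equation}
Given the environment and $K_1,\dots,K_{t-1}$, with $\eta_t=q$ and $R_t=r$, the probability that $K_t=\mathbf j\in\mathbb N^L$ is
\begin{equation}\label{nm}
\frac{(r-1+|\mathbf j|)!}{(r-1)!\,j_1!\cdots j_L!}\,p^{r}q^{\mathbf j}.
\end{equation}
Moreover, $R_t$ is geometric on $\{1,2,\dots\}$ under $P_\omega$.
\end{lemma}

\begin{proof}
Let $x=n-t$. The edge $\{x,x+1\}$ is crossed once more to the right than to the left, which is (\ref{R}). Attach to each site an i.i.d.\ list of steps, to be used in order. The last step from $x$ goes to the right. So $K_t$ counts the left steps that precede the $R_t$-th right step in the list at $x$. By induction $R_t$ depends only on the lists at sites to the right of $x$, and (\ref{nm}) follows. Finally, after each step from $x$ to $x+1$ the walk has the same chance of reaching $n$ before $(-\infty,x]$. Hence $R_t$ is geometric.
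\end{proof}

From now on we use (\ref{R}) and (\ref{nm}) to define $K_t$, and hence $\mathbf Z_t$ and $Y_t$, for all $t\ge1$ and any sequence $\eta_1,\eta_2,\dots$ in $\Delta$. The last assertion of the lemma remains true, as one sees by letting the walk always step to the right at negative sites.

The process $\{\mathbf Z_t\}$ is a branching process with mean matrices $A(\eta_t)$ and one immigrant of type $(0,1)$ per generation. Under $\bP^\nu$ it is a homogeneous Markov chain. Note also that (\ref{R}) gives
\begin{equation}\label{comp}
|K_t|\le R_{t+1}\le R_t+|K_t|.
\end{equation}

\subsection{Empty generations and large generations}

\begin{lemma}\label{empty}
Under (C1) and (C2), the mean return time of $\{\mathbf Z_t\}$ to $0$ is bounded uniformly in $\nu\in\cK$.
\end{lemma}

\begin{proof}
Fix $\nu_0\in\cK$. Choose $u$ with $\bE^{\nu_0}\log\|A(\eta_1)\cdots A(\eta_u)\|<0$, and then $s\in(0,1)$ with $\bE^{\nu_0}\|A(\eta_1)\cdots A(\eta_u)\|^s<1$. This expectation stays bounded away from $1$ on a neighborhood of $\nu_0$. Since
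\[
E_\omega S_t\le C\sum_{j=1}^t\|A(\eta_j)\cdots A(\eta_t)\|,
\]
we get $\sup_t\bE^\nu(E_\omega S_t)^s\le C$ on that neighborhood. By Lemma \ref{law}, $P_\omega(S_t=0)=1/(1+E_\omega S_t)$. Markov's inequality and compactness now give $\bP^\nu(S_t=0)\ge c$ for all $t$ and all $\nu\in\cK$. The Ces\`aro limit of these probabilities is the reciprocal of the mean return time.
\end{proof}

\begin{lemma}\label{large}
Assume (C1) and (C3). For every integer $M\ge2$, every $\nu\in\cK$ and every initial state, the first $t$ with $R_t\ge M$ has mean at most $M^C$.
\end{lemma}

\begin{proof}
By compactness there is $\epsilon>0$ such that $O=\{\sum_llq_l>(1+\epsilon)p\}$ satisfies $\nu(O)>\epsilon$ for all $\nu\in\cK$. Start from $0$ and put $m_t=E_\omega R_t$. By (\ref{R}),
\[
m_t=1+\sum_{1\le j\le L,\ j<t}m_{t-j}\sum_{l\ge j}\frac{\eta_{t-j,l}}{p(\eta_{t-j})}.
\]
If $\eta_1,\dots,\eta_{uL}\in O$, then $\sum_{t\le s+L}m_t\ge(1+\epsilon)\sum_{t\le s}m_t$ for $s\le uL$. For $u=\lceil C\log M\rceil$ there is therefore $t\le uL+1$ with $m_t\ge M$. For this $t$,
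\[
P_\omega(R_t\ge M)=(1-1/m_t)^{M-1}\ge e^{-1}.
\]
So level $M$ is reached within $uL+1$ generations with probability at least $\epsilon^{uL}/e$. By the branching property this holds from every initial state, and the Markov property concludes the proof.
\end{proof}

\subsection{The environment law as a function of $L$ generation sizes}

Let $Q_\nu$ be the law of $(S_1,\dots,S_L)$ under $\bP^\nu$. For a signed measure, $\|\cdot\|$ denotes its total variation norm. The aim of this subsection is the following stability estimate.

\begin{proposition}\label{stab}
Let $\nu,\nu'\in\mathcal P$ and $d=\|Q_\nu-Q_{\nu'}\|$. For every integer $u\ge1$,
\[
W(\nu,\nu')\le Cu^{-1}+C^ud^{\,c}.
\]
If $\nu,\nu'\in\cK_\beta$, then also $\|g_\nu-g_{\nu'}\|_{L^2}\le Cu^{-\beta}+C^ud^{\,c}$.
\end{proposition}

Two lemmas precede the proof.

\begin{lemma}\label{conv}
Let $m\le L$. If $\sigma$ is a signed measure on $\{0,\dots,s\}^m$ and $w$ is a probability measure on $\mathbb N^m$, then $\|\sigma*w\|\ge2^{-Ls}w(0)\|\sigma\|$.
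\end{lemma}

\begin{proof}
Let $\hat\sigma,\hat w$ be the generating functions, and let $\mathfrak M(h)=\exp\int\log|h|$, the integral being over the unit torus with its uniform probability. Mahler's inequality \cite{mah} for polynomials of degree at most $s$ in each of $m$ variables states that $\|\sigma\|\le2^{ms}\mathfrak M(\hat\sigma)$. Subharmonicity of $\log|\hat w|$ in each variable gives $\mathfrak M(\hat w)\ge w(0)$. Finally, $\|\sigma*w\|\ge\mathfrak M(\hat\sigma\hat w)=\mathfrak M(\hat\sigma)\mathfrak M(\hat w)$.
\end{proof}

\begin{lemma}\label{mom}
With the notation of Proposition \ref{stab},
\[
\sup_{\mathbf j\in\mathbb N^L}\Big|\int p\,q^{\mathbf j}\,d(\nu-\nu')\Big|\le Cd^{\,c}.
\]
\end{lemma}

\begin{proof}
For $1\le m\le L$ let $w_{m,r}$ be the law of $(D_{t,1},\dots,D_{t,m})$ given $R_t=r$ under $\bP^\nu$. Define $w'_{m,r}$ likewise for $\nu'$. Put $\epsilon_m=\|w_{m,1}-w'_{m,1}\|$, which is nondecreasing in $m$. By (\ref{nm}) the supremum in the lemma is at most $\epsilon_L$. Since $S_1=D_{1,1}$, we have $\epsilon_1\le d$. It therefore suffices to prove
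\begin{equation}\label{ind}
\epsilon_m\le C(d+\epsilon_{m-1})^c,\qquad 2\le m\le L.
\end{equation}

{\it Step 1: from one parent to $r$ parents.} The vector $(D_{t,1},\dots,D_{t,m})$ is in bijection with $(K_{t,1},\dots,K_{t,m-1},D_{t,m})$. The quenched law of the latter is (\ref{nm}) with $q$ replaced by $\tilde q=(q_1,\dots,q_{m-1},q_m+\dots+q_L)$. Taking $r=1$ shows that $|\int p\,\tilde q^{\,\mathbf j}\,d(\nu-\nu')|\le\epsilon_m$ for all $\mathbf j\in\mathbb N^m$. Expand $p^r=p(1-|\tilde q|)^{r-1}$ and bound the multinomial coefficient in (\ref{nm}) by $(L+1)^{r+|\mathbf j|}$. This yields
\begin{equation}\label{wr}
|w_{m,r}(y)-w'_{m,r}(y)|\le C^{\,r+y_1}\epsilon_m,\qquad y\in\mathbb N^m.
\end{equation}

{\it Step 2: changing the first generation only.} Fix $m\ge2$. For $t\le m$ define vectors in $\mathbb N^m$ by
\[
\xi_t=(0,\dots,0,D_{t,1},\dots,D_{t,m+1-t}),\qquad V_t=\xi_1+\dots+\xi_t.
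\]
By (\ref{R}), the first $t$ coordinates of $V_t$ are $S_1,\dots,S_t$. The others are at most $S_t$, because $D_{s,j}$ is nonincreasing in $j$. Under $\bP^\nu$, given the past, the last $m+1-t$ coordinates of $\xi_t$ have law $w_{m+1-t,\,1+S_{t-1}}$.

Let $\tilde\bP$ be the law under which $\eta_1$ has law $\nu'$ and the other $\eta_t$ have law $\nu$. Let $\sigma_t$ be the law of $V_t$ under $\bP^\nu$ minus its law under $\tilde\bP$. Then $\|\sigma_1\|=\epsilon_m$. Under each of the laws considered, $S_1+\dots+S_L$ exceeds $u$ with probability at most $Ce^{-cu}$, since $R_2,\dots,R_{L+1}$ are quenched geometric with bounded means.

For $\mathbf s\in\mathbb N^m$, the probability of $\{V_m=\mathbf s\}$ is a sum over at most $(1+|\mathbf s|)^{L^2}$ values of $(\xi_1,\dots,\xi_m)$. Each term is a product of $m$ transition probabilities. Under $\bP^{\nu'}$ and $\tilde\bP$ the first factors agree. The other factors involve at most $m-1$ coordinates, so by (\ref{wr}) they differ by at most $C^{1+|\mathbf s|}\epsilon_{m-1}$. Summing over $|\mathbf s|\le u$, we get
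\begin{equation}\label{last}
\|\sigma_m\|\le C^u(d+\epsilon_{m-1})+Ce^{-cu},\qquad u\ge1.
\end{equation}

{\it Step 3: removing generations one at a time.} For $1\le t<m$ and fixed $s_1,\dots,s_t$ we have, as signed measures on $\mathbb N^{m-t}$,
\[
\sigma_{t+1}(s_1,\dots,s_t,\cdot)=\sigma_t(s_1,\dots,s_t,\cdot)*w_{m-t,\,1+s_t}.
\]
The first factor is supported in $\{0,\dots,s_t\}^{m-t}$. The second has mass at least $\delta^{1+s_t}$ at $0$. Apply Lemma \ref{conv} when $s_t\le u$ and the tail bound otherwise. This gives
\begin{equation}\label{peel}
\|\sigma_t\|\le C^u\|\sigma_{t+1}\|+Ce^{-cu},\qquad u\ge1.
\end{equation}
Optimizing $u$ in (\ref{last}) and (\ref{peel}) gives $\|\sigma_m\|\le C(d+\epsilon_{m-1})^c$ and $\|\sigma_t\|\le C\|\sigma_{t+1}\|^c$. These prove (\ref{ind}).
\end{proof}

\noindent{\it Proof of Proposition \ref{stab}.}
We pass from moments to measures by polynomial approximation, as in \cite{kv}. Let $h$ be a function on $[0,1]^L$ whose derivatives of order less than $\beta$ are bounded by $C$ and $C$-Lipschitz. By Jackson's theorem \cite{tim} there is a polynomial $J$, of degree at most $u$ in each variable, with $|h-J|\le Cu^{-\beta}$. As $J$ is bounded on the cube, the moduli of its coefficients sum to at most $C^u$. By Lemma \ref{mom},
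\[
\Big|\int pJ\,d(\nu-\nu')\Big|\le C^ud^{\,c}.
\]
Let $h_0$ be $1$-Lipschitz and vanish at some point of $\Delta_\delta$. Take for $h$ a Lipschitz extension of $h_0/p$ from $\Delta_\delta$ to the cube, and $\beta=1$. This gives the first claim. For the second take $h=p\,(g_\nu-g_{\nu'})$. Then
\[
\|h\|_{L^2}^2=\int h(h-J)+\int hJ\le Cu^{-\beta}\|h\|_{L^2}+C^ud^{\,c},
\]
and $p\ge\delta$ on the supports of both densities. \hfill$\Box$

\section{Records of deficient rank}\label{mask}

In this section $H$ has rank less than $L$. Then $H(z)v(z)=0$ for some nonzero polynomial $v(z)=\sum_{j=0}^bv_jz^j$ with $v_j\in\mathbb Z^L$. After dividing by a power of $z$ and changing the sign, we may assume $v_{0,l_0}>0$ for some $l_0$. After increasing $b$, we may assume that the last $L$ coefficients $v_{b-L+1},\dots,v_b$ vanish. Write $v=(v_0,\dots,v_b)$.

Adding $v$ to $(K_t,\dots,K_{t+b})$ does not change the record. Thus $v$ is a move in the sense of Diaconis and Sturmfels \cite{ds}. For $L=2$ and $Y_t=S_t$, one such move replaces a double jump by two single jumps.

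Fix a compact set $F$ in the interior of $\Delta_\delta$; constants may now depend on $F$. For an integer $k$, call a Dirichlet law \emph{$k$-admissible} if its density is proportional to
\[
p^{j_0}q_1^{j_1}\cdots q_L^{j_L},\qquad j_l\in\mathbb N,\quad j_0+\dots+j_L=k,\quad (j_1,\dots,j_L)/k\in F.
\]
Its parameters are $\alpha_l=j_l+1$. By the concentration of its Beta marginals, it gives mass at most $Ce^{-ck}$ to the complement of any fixed neighborhood of $F$. Put
\[
e_\lambda(q)=(q_{l_0}/p)^{\ii\lambda}.
\]

\begin{proposition}\label{hide}
There is $a_1\ge1$ such that the following holds for $\lambda=a_1k$, all large $k$ and all $t\ge1$. Let $\eta_1,\eta_2,\dots$ be independent with values in $\Delta$, and let the laws of $\eta_t,\dots,\eta_{t+b}$ be mixtures of $k$-admissible laws. Then
\[
\bE\big|\bE[e_\lambda(\eta_t)\mid Y_1,Y_2,\dots]\big|\le Ce^{-ck}.
\]
The constants do not depend on $t$ or on the laws of the $\eta_s$.
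\end{proposition}

\begin{proof}
{\it Step 1: reduction to sums along lines.} Condition on $K_1,\dots,K_{t-1}$ and on the mixture components of $\eta_t,\dots,\eta_{t+b}$. Denote their parameters by $\alpha^t,\dots,\alpha^{t+b}$, and write $\alpha=\alpha^t$. Then $M=R_t$ is fixed. All bounds below are uniform in this conditioning.

Let $\pi$ be the conditional law of $X=(K_t,\dots,K_{t+b})$. For $t\le s\le t+b$ we regard $R_s$, $K_{s,l}$ and $N_s=R_s+|K_s|$ as affine functions of the value $x$ of $X$. Call this finite family of functions $\mathcal E$. Integrating (\ref{nm}) gives
\begin{equation}\label{pi}
\pi(x)=\mathrm{const}\prod_{s=t}^{t+b}\bigg[\frac{\Gamma(N_s)}{\Gamma(N_s+k+L+1)}\,\frac{\Gamma(R_s+\alpha^s_0)}{\Gamma(R_s)}\prod_{l=1}^L\frac{\Gamma(K_{s,l}+\alpha_l^s)}{\Gamma(K_{s,l}+1)}\bigg].
\end{equation}
Given $X=x$, the law of $\eta_t$ is Dirichlet with parameters $\alpha+(M,K_t)$. Hence
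\begin{equation}\label{phi}
\varphi(x):=\bE[e_\lambda(\eta_t)\mid X=x]=\frac{\Gamma(\alpha_0+M-\ii\lambda)}{\Gamma(\alpha_0+M)}\,\frac{\Gamma(\alpha_{l_0}+K_{t,l_0}+\ii\lambda)}{\Gamma(\alpha_{l_0}+K_{t,l_0})}.
\end{equation}
Put $\Phi=\pi\varphi$, extended by zero to all integer vectors. Note that $|\Phi|\le\pi$.

The record is determined by the coset $X+\mathbb Zv$ and the future $(K_s)_{s>t+b}$. Given $X$, this future is independent of $\eta_t$. Its law depends only on the last $L$ vectors in $X$, which are constant on each coset. By Jensen's inequality it thus suffices to prove
\begin{equation}\label{goal}
\sum_{\ell}\Big|\sum_{x\in\ell}\Phi(x)\Big|\le Ce^{-ck},
\end{equation}
where $\ell$ runs over the cosets of $\mathbb Zv$. The constant $a_1$, and a second constant $a_2\ge a_1$, are chosen in Step 4.

{\it Step 2: the case $M\le a_2k$.} For $y>0$ we have
\[
\Big|\frac{\Gamma(y\pm\ii\lambda)}{\Gamma(y)}\Big|^2=\prod_{j\ge0}\Big(1+\frac{\lambda^2}{(y+j)^2}\Big)^{-1}.
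\]
Apply this to both ratios in (\ref{phi}), keeping only the first $k$ factors for $y=\alpha_0+M$. We get $|\varphi|^2\le(1+a_1^2/(a_2+3)^2)^{-k}$, and (\ref{goal}) follows. From now on $M>a_2k$.

{\it Step 3: all counts are comparable to $M$.} Let $G_\Lambda$ be the finite set of integer vectors $x$ with $M/\Lambda\le y(x)\le\Lambda M$ for all $y\in\mathcal E$. We claim that
\begin{equation}\label{good}
\pi(G_\Lambda^c)\le Ce^{-ck}
\end{equation}
for some $\Lambda=\Lambda(L,\delta,b)$. Except with probability $Ce^{-ck}$, all of $\eta_t,\dots,\eta_{t+b}$ lie in $\Delta_\delta$. Given such an environment and the past, $K_{s,l}$ is a sum of $R_s$ independent geometric variables with a common mean in $[\delta,1/\delta]$. It therefore lies in $[\delta R_s/2,\,2R_s/\delta]$ except with probability $2e^{-cR_s}$. Start from $R_t=M>k$ and use (\ref{comp}) successively for $s=t,\dots,t+b$. This proves (\ref{good}).

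{\it Step 4: the ratio of consecutive terms.} Each $y\in\mathcal E$ changes by a fixed integer when $x$ is replaced by $x+v$. Hence, for $x\in G_{3\Lambda}$, formulas (\ref{pi}) and (\ref{phi}) give $\Phi(x+v)=(1+\rho(x))\Phi(x)$ with
\begin{equation}\label{rho}
1+\rho(x)=\prod_{j=0}^{v_{0,l_0}-1}\Big(1+\frac{\ii\lambda}{K_{t,l_0}(x)+\alpha_{l_0}+j}\Big)\ \prod\Big(1+\frac{\xi}{y(x)+j}\Big)^{\pm1}.
\end{equation}
The second product has a bounded number of factors, each with $y\in\mathcal E$, $|j|\le C$ and $0\le\xi\le2k$. We use (\ref{rho}) to define $\rho$ at complex arguments.

There is $c_1>0$, depending only on $\Lambda$ and $v$, with the following property for large $k$. If $x\in G_{3\Lambda}$, $z\in\mathbb C$ and $|z|\le c_1M$, then at $x+zv$ every denominator displayed in (\ref{rho}) has real part at least $M/(6\Lambda)$ and modulus at most $8\Lambda M$. Its reciprocal then has real part at least $c/M$. Since $\lambda/M\le a_1/a_2$, we may expand (\ref{rho}) when $a_2/a_1$ is large, and obtain
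\[
|\rho(x+zv)|\ge c\frac\lambda M-C\frac kM-C\frac{\lambda^2}{M^2}\ge\frac\lambda M\Big(c-\frac C{a_1}-\frac{Ca_1}{a_2}\Big).
\]
Here $c,C$ do not depend on $a_1,a_2$. Put $c_2=c/2$. Choose first $a_1$ and then $a_2$ so large that
\begin{equation}\label{low}
|\rho(x+zv)|\ge c_2\lambda/M,\qquad c_1c_2a_1\ge8,\qquad c_1a_2\ge4.
\end{equation}

{\it Step 5: summing by parts $k$ times.} We use a discrete form of the method of nonstationary phase. Define
\[
h_0=1,\qquad u_r(x)=\frac{h_r(x-v)}{\rho(x-v)},\qquad h_{r+1}(x)=u_r(x)-u_r(x+v).
\]
Fix $x\in G_{3\Lambda}$. We claim that for $0\le r\le k$ the function $z\mapsto h_r(x+zv)$ is analytic and bounded by $2^{-r}$ on the disc
\[
\mathcal D_r=\{|z|\le c_1M(1-r/(2k))\}.
\]
Suppose this holds for some $r<k$. By (\ref{low}), $f_r(z)=(h_r/\rho)(x+zv)$ is analytic and bounded by $2^{-r}M/(c_2\lambda)$ on $\mathcal D_r$. Also $h_{r+1}(x+zv)=f_r(z-1)-f_r(z)$. For $z\in\mathcal D_{r+1}$, the segment $[z-1,z]$ lies in $\mathcal D_r$ at distance at least $c_1M/(2k)-1\ge c_1M/(4k)$ from the boundary. Cauchy's estimate gives
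\[
|h_{r+1}(x+zv)|\le\frac{4k}{c_1M}\cdot\frac{2^{-r}M}{c_2\lambda}=\frac{4\cdot2^{-r}}{c_1c_2a_1}\le2^{-r-1}.
\]
This proves the claim. The cancellation of $M$ here is what makes the result uniform in the number of visits.

Put $U=\sum_{r<k}u_r$. For $x\in G_{3\Lambda}$, the bound on $f_r$ shows that $|U(x)|$ and $|U(x+v)|$ are at most $CM/\lambda$. Moreover,
\begin{align*}
\Phi(x)h_r(x)&=\big(\Phi(x+v)-\Phi(x)\big)u_r(x+v)\\
&=(\Phi u_r)(x+v)-(\Phi u_r)(x)+\Phi(x)h_{r+1}(x).
\end{align*}
Summing over $r<k$ yields
\begin{equation}\label{tel}
\Phi(x)=\Phi(x)h_k(x)+(\Phi U)(x+v)-(\Phi U)(x).
\end{equation}

Let $\chi_0:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ on $[1/(2\Lambda),2\Lambda]$ and to $0$ outside $[1/(3\Lambda),3\Lambda]$. Set $\chi(x)=\prod_{y\in\mathcal E}\chi_0(y(x)/M)$. The difference $\chi(x-v)-\chi(x)$ has modulus at most $C/M$. It vanishes on $G_\Lambda$, and also when neither $x$ nor $x-v$ is in $G_{3\Lambda}$. Multiply (\ref{tel}) by $\chi(x)$ and sum over a coset $\ell$:
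\[
\sum_{\ell}\Phi=\sum_\ell(1-\chi)\Phi+\sum_\ell\chi\Phi h_k+\sum_{x\in\ell}\big(\chi(x-v)-\chi(x)\big)(\Phi U)(x).
\]
Since $|\Phi|\le\pi$, the left side of (\ref{goal}) is at most $(1+C/\lambda)\pi(G_\Lambda^c)+2^{-k}$. By (\ref{good}) this proves (\ref{goal}).
\end{proof}

\section{Minimax rates}\label{rates}

\noindent{\it Proof of Theorem \ref{main}(i).}
We use two hypotheses that differ by a fast oscillation, as in deconvolution problems \cite{fan}. By (C1), the interior of $\cK$ contains a law $\nu_0$ with a $C^\infty$ density $f$ whose support $F$ lies in the interior of $\Delta_\delta$. Consider its Bernstein polynomial
\[
f_k(q)=\sum_{j_0+\dots+j_L=k}f\Big(\frac{j_1}k,\dots,\frac{j_L}k\Big)\frac{k!}{j_0!\cdots j_L!}\,p^{j_0}q_1^{j_1}\cdots q_L^{j_L}.
\]
It converges uniformly to $f$ on $\Delta$. A partial derivative of $f_k$ of order $s$ is $k(k-1)\cdots(k-s+1)$ times an average of $s$-th differences of $f$ with step $1/k$. So it is bounded uniformly in $k$. The law $\mu$ on $\Delta$ with density proportional to $f_k$ is a mixture of $k$-admissible laws.

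Let $\lambda=a_1k$ and
\[
\psi(q)=\cos\big(\lambda\log(q_{l_0}/p)+\theta\big),
\]
where $\theta$ is chosen so that $\int\psi\,d\mu=0$. This is possible by continuity, since half a period changes the sign of $\psi$. Put $\epsilon=1$ for the Wasserstein problem and $\epsilon=\lambda^{-\beta}$ for the density problem. Then $\mu^+=(1+\epsilon\psi)\mu$ is a probability measure.

Let $\bP_t$ be the law under which $\eta_1,\dots,\eta_t$ have law $\mu^+$ and the remaining $\eta_s$ have law $\mu$. Then $d\bP_t/d\bP_{t-1}=1+\epsilon\psi(\eta_t)$. The laws of the record under $\bP_t$ and $\bP_{t-1}$ therefore differ in norm by at most
\[
\bE_{t-1}\big|\bE_{t-1}[\psi(\eta_t)\mid Y_1,Y_2,\dots]\big|\le Ce^{-ck}.
\]
Proposition \ref{hide} applies here because $\eta_t,\eta_{t+1},\dots$ all have law $\mu$ under $\bP_{t-1}$. Summing over $t\le n$, the laws of $(Y_1,\dots,Y_n)$ for $\mu$ and $\mu^+$ differ by at most $Cne^{-ck}$.

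Fix a smooth $\zeta:\mathbb R^L\to[0,1]$, supported in the interior of $\Delta_\delta$ and equal to $1$ near $F$. Let $\nu,\nu^+\in\mathcal P$ be proportional to $\zeta\mu$ and $\zeta\mu^+$. Then $\|\nu-\mu\|+\|\nu^+-\mu^+\|\le Ce^{-ck}$. Since $Y_1,\dots,Y_n$ involve only $\eta_1,\dots,\eta_n$,
\begin{equation}\label{tv}
\big\|\bP^{\nu}\big((Y_t)_{t\le n}\in\cdot\big)-\bP^{\nu^+}\big((Y_t)_{t\le n}\in\cdot\big)\big\|\le Cne^{-ck}.
\end{equation}

Apply the Riemann--Lebesgue lemma in the coordinates $\log(q_l/p)$. As $k\to\infty$, both $\nu$ and $\nu^+$ converge weakly to $\nu_0$, and $\int\psi^2d\mu\to1/2$. For large $k$ we thus have $\nu,\nu^+\in\cK$ and
\[
\int\psi\,d(\nu^+-\nu)=\epsilon\int\psi^2\,d\mu+O(e^{-ck})\ge\epsilon/4.
\]
The function $\psi$ is $C\lambda$-Lipschitz on $\Delta_\delta$. For $\epsilon=1$ this gives $W(\nu,\nu^+)\ge c/k$.

For $\epsilon=\lambda^{-\beta}$, the derivatives of $\epsilon\psi$ up to order $\beta$ are bounded on $\Delta_\delta$, uniformly in $\lambda\ge1$. Hence $\nu,\nu^+\in\cK_\beta$ once $B$ exceeds a constant determined by $f,\zeta,\beta$. This is the threshold in the definition of $\cK_\beta$. The Cauchy--Schwarz inequality gives $\|g_{\nu^+}-g_\nu\|_{L^2}\ge ck^{-\beta}$.

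Take $k=\lceil C\log n\rceil$ with $C$ so large that the right side of (\ref{tv}) tends to $0$. By Le Cam's two point argument \cite[Chapter 2]{tsy}, every estimator then has, under one of the two laws, a risk of at least $1/4-o(1)$ times their distance. This proves both bounds. \hfill$\Box$

\medskip
\noindent{\it Proof of Theorem \ref{main}(ii).}
As formal power series, $\sum_tY_tz^t=H(z)\sum_tK_tz^t$. Some $L\times L$ minor of $H$ equals $z^sP(z)$ with $P(0)\ne0$. By Cramer's rule, $Y_1,\dots,Y_n$ determine $K_1,\dots,K_{n-s}$.

Following the idea of \cite{dl}, we use only sites that are crossed often. Let $t_1<t_2<\cdots$ be the indices with $R_t\ge M$. The event $\{t_j=t\}$ is determined by the generations before $t$. So the $\eta_{t_j}$ are i.i.d.\ with law $\nu$, and (\ref{nm}) holds at these indices. Put
\[
\hat\eta_j=\frac{K_{t_j}}{R_{t_j}+|K_{t_j}|}.
\]
Given $\eta_{t_j}=q$ and $R_{t_j}$, the vector $K_{t_j}/R_{t_j}$ has mean $q/p$ and coordinate variances at most $C/M$. The map $y\mapsto y/(1+|y|)$ is Lipschitz on $[0,\infty)^L$ and sends $q/p$ to $q$. Therefore $\bE^\nu|\hat\eta_j-\eta_{t_j}|\le CM^{-1/2}$.

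The empirical measure of $M$ independent samples from $\nu$ is at mean Wasserstein distance at most $CM^{-1/(L+2)}$ from $\nu$. To see this, partition $\Delta$ into cubes of side $M^{-1/(L+2)}$. Let $\hat\nu$ be the empirical measure of $\hat\eta_1,\dots,\hat\eta_M$ if $t_M\le n-s$, and a fixed law otherwise. Lemma \ref{large} gives $\bE^\nu t_M\le M^C$, so
\[
\bE^\nu W(\hat\nu,\nu)\le CM^{-1/(L+2)}+CM^C/n.
\]
Taking for $M$ a small power of $n$ bounds $\mathcal R_n(H)$.

For the density, let $\hat g$ be the convolution of $\hat\nu$ with a smooth compactly supported probability kernel of bandwidth $h\le1$. Then $\|\hat g-g_\nu\|_{L^2}\le Ch^{-L-1}W(\hat\nu,\nu)+Ch$. Taking for $h$ a small negative power of $n$ bounds $\mathcal R_{n,\beta}(H)$. \hfill$\Box$

\medskip
\noindent{\it Proof of Theorem \ref{size}.}
The record has rank $1<L$, so the lower bounds have been proved. For the upper bounds let
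\[
\tau_1=0,\qquad \tau_{j+1}=\min\{t\ge\tau_j+L:\ S_t=0\}.
\]
Since $S_t=0$ means $\mathbf Z_t=0$, the strong Markov property shows that the blocks $(S_{\tau_j+1},\dots,S_{\tau_j+L})$ are i.i.d.\ with law $Q_\nu$. Let $\hat Q$ be the empirical measure of the first $N=\lfloor\sqrt n\rfloor$ blocks. As $Q_\nu$ has uniformly exponential tails,
\[
\bE^\nu\|\hat Q-Q_\nu\|\le N^{-1/2}\sum_{\mathbf s}Q_\nu(\mathbf s)^{1/2}\le Cn^{-1/4}.
\]
The time $\tau_{j+1}$ is at most the $L$-th return to $0$ after $\tau_j$. By Lemma \ref{empty}, $\bP^\nu(\tau_{N+1}>n)\le Cn^{-1/2}$.

If $\tau_{N+1}\le n$, then $\hat Q$ is observed. In that case let $\hat\nu$ minimize $\|Q_{\nu'}-\hat Q\|$ over $\nu'\in\cK$ up to an error $1/n$, so that
\[
\|Q_{\hat\nu}-Q_\nu\|\le2\|\hat Q-Q_\nu\|+1/n.
\]
Otherwise let $\hat\nu$ be a fixed element of $\cK$. Proposition \ref{stab} and Jensen's inequality give, uniformly on $\cK$,
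\[
\bE^\nu W(\hat\nu,\nu)\le Cu^{-1}+C^un^{-c}+Cn^{-1/2}.
\]
Choose $u=\lfloor c'\log n\rfloor$ with $c'$ small. The right side is then at most $C/\log n$.

For the density, minimize over $\cK_\beta$ instead and put $\hat g=g_{\hat\nu}$. The second part of Proposition \ref{stab} gives the bound $C(\log n)^{-\beta}$ in the same way. \hfill$\Box$

\begin{thebibliography}{99}\small
\bibitem{ae} O. Adelman and N. Enriquez. Random walks in random environment: what a single trajectory tells. {\it Israel J. Math.} 142 (2004), 205--220.
\bibitem{bmw} S. Baldassarri, M. Mandjes and J. Wang. Parameter inference for partially observed branching processes. arXiv:2607.08157.
\bibitem{cfl} F. Comets, M. Falconnet, O. Loukianov, D. Loukianova and C. Matias. Maximum likelihood estimator consistency for a ballistic random walk in a parametric random environment. {\it Stochastic Process. Appl.} 124 (2014), 268--288.
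\bibitem{ds} P. Diaconis and B. Sturmfels. Algebraic algorithms for sampling from conditional distributions. {\it Ann. Statist.} 26 (1998), 363--397.
\bibitem{dl} R. Diel and M. Lerasle. Non parametric estimation for random walks in random environment. {\it Stochastic Process. Appl.} 128 (2018), 132--155.
\bibitem{flm} M. Falconnet, D. Loukianova and C. Matias. Asymptotic normality and efficiency of the maximum likelihood estimator for the parameter of a ballistic random walk in a random environment. {\it Math. Methods Statist.} 23 (2014), 1--19.
\bibitem{fan} J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. {\it Ann. Statist.} 19 (1991), 1257--1272.
\bibitem{gn} N. Gantert and J. Nagel. Reconstructing the environment seen by a RWRE. {\it Electron. Commun. Probab.} 19 (2014), no. 27.
\bibitem{hlm} A. Havet, M. Lerasle and \'E. Moulines. Density estimation for RWRE. arXiv:1806.05839.
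\bibitem{hw} W. Hong and H. Wang. Branching structure for an $(L$-$1)$ random walk in random environment and its applications. arXiv:1003.3731.
\bibitem{kks} H. Kesten, M. V. Kozlov and F. Spitzer. A limit law for random walk in a random environment. {\it Compositio Math.} 30 (1975), 145--168.
\bibitem{key} E. S. Key. Recurrence and transience criteria for random walk in a random environment. {\it Ann. Probab.} 12 (1984), 529--560.
\bibitem{kv} W. Kong and G. Valiant. Spectrum estimation from samples. {\it Ann. Statist.} 45 (2017), 2218--2247.
\bibitem{mah} K. Mahler. On some inequalities for polynomials in several variables. {\it J. London Math. Soc.} 37 (1962), 341--344.
\bibitem{rr} F. Roueff and T. Ryd\'en. Nonparametric estimation of mixing densities for discrete distributions. {\it Ann. Statist.} 33 (2005), 2066--2108.
\bibitem{tim} A. F. Timan. {\it Theory of Approximation of Functions of a Real Variable.} Pergamon, 1963.
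\bibitem{tsy} A. B. Tsybakov. {\it Introduction to Nonparametric Estimation.} Springer, 2009.
\bibitem{wz} H.-M. Wang and M. Zhang. Maximum likelihood estimator and its consistency for an $(L,1)$ random walk in a parametric random environment. arXiv preprint, August 2018.
\end{thebibliography}

\end{document}
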